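\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[letterpaper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short analysis of conditional gradient sliding\\ with backtracking linesearch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Nazari and Ouyang \cite{NO} for conditional gradient sliding with linesearch (CGS-ls), and of the complexity bounds derived from it. The algorithm, the assumptions and the constants are unchanged. The theorem reduces to one chain of inequalities for an affine function, the stepsizes are controlled by one use of the arithmetic--geometric mean inequality, and the inner loop, whose analysis was previously quoted, is counted by one integral. The argument reaches the iteration bound stated in \cite{NO}, which the original proof yields only up to a factor $\sqrt2$. A few more lines show that the number of outer iterations keeps its optimal order however small the initial guess of the Lipschitz constant is.
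\end{abstract}

\section{Introduction}

We consider the problem
\begin{equation}\label{eq:problem}
	f^*:=\min_{x\in\X}f(x),
\end{equation}
in which $\X\subset\R^n$ is compact and convex, with Euclidean diameter $D_\X>0$, and $f:\R^n\to\R$ is convex and differentiable, with
\begin{equation}\label{eq:L}
	\norm{\nabla f(x)-\nabla f(y)}\le L\norm{x-y},\quad\forall x,y\in\X.
\end{equation}
We write $L_{\min}$ for the least such $L$. The task is to find an $\eps$-solution, that is, a point $y\in\X$ with $f(y)-f^*\le\eps$, by evaluating $f$ and $\nabla f$ and minimizing linear functions over $\X$.

Two classical methods set the scale for this task. The accelerated gradient method \cite{Nes04} needs $\MO(\sqrt{L/\eps})$ gradients, but it projects onto $\X$ at every step. The conditional gradient method \cite{FW} replaces projections by linear problems, at the price of $\MO(L/\eps)$ gradients and as many linear problems \cite{Jaggi}. The conditional gradient sliding (CGS) method of Lan and Zhou \cite{LZ} runs the second method inside the first to approximate the projections; see also \cite[Section 3.1.4]{Book}. It uses $\MO(\sqrt{L/\eps})$ gradients and $\MO(L/\eps)$ linear problems, and in high dimension neither order can be improved \cite{Nes04,Lan13}.

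CGS takes $L$ as an input. Nazari and Ouyang \cite{NO} removed this requirement with the CGS-ls method, which doubles a guess $L_0$ as needed and stops when a lower bound on $f^*$ certifies the accuracy. Their main result is an estimate of the certified gap \cite[Theorem 1]{NO}, together with the resulting complexity bounds \cite[Corollary 1]{NO}. Their proof expands the lower bound into a sum with the help of an auxiliary lemma and estimates the summands in three steps. It locates the stepsizes through the formula for the roots of a cubic and an induction, and it estimates differences of cube roots from both sides. The cost of the inner loop is quoted from \cite[Theorem 2.2(c)]{LZ}. Later adaptive versions of CGS change the algorithm: Ouyang and Squires \cite{OS} replace the cubic stepsize equation by a quadratic one and cover H\"older continuous gradients, and Takahashi \cite{Tak} uses local Lipschitz estimates in place of a linesearch. We know of no other analysis of CGS-ls itself.

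In this paper we prove both results of \cite{NO} without these computations and without quoting any convergence result. Theorem \ref{thm:main} and Corollary \ref{cor:main} below contain the statements with the same numbers in \cite{NO}. The iteration bound there has a factor that tends to infinity like $L_0^{-1/6}$ as $L_0\to0$. Corollary \ref{cor:free}, which appears to be new and is not needed for the rest, shows that this factor can be replaced by an absolute constant. Since the method is unchanged, we refer to \cite{NO} for numerical experiments.

\section{The Algorithm}

Algorithm \ref{alg} restates the CGS-ls method of \cite{NO}. Its procedure CndG, taken from \cite{LZ}, is the conditional gradient method with exact linesearch. We call each update $u_t\to u_{t+1}$ an \emph{inner iteration}.

\begin{algorithm}[!ht]
\caption{\label{alg}Conditional gradient sliding with linesearch (CGS-ls) \cite{NO}}
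\begin{algorithmic}
	\State Given $y_0\in\X$, $L_0>0$ and $\eps>0$, put $x_0=y_0$ and $\xi_0\equiv0$.
	\For{$k=1,2,\ldots$}
	\State For the trial values $L_k=L_{k-1},\,2L_{k-1},\,4L_{k-1},\ldots$ compute
	\begin{align}
		\gamma_k&=\begin{cases}1,&k=1,\\ \text{the positive root of }L_k\gamma^3=\Gamma_{k-1}(1-\gamma),&k\ge2,\end{cases}
		\qquad \Gamma_k=L_k\gamma_k^3,\label{eq:gamma}\\
		z_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1},\qquad \ell_k(x)=f(z_k)+\ang{\nabla f(z_k),x-z_k},\notag\\
		x_k&=\mathrm{CndG}(\nabla f(z_k),x_{k-1},\beta_k,\eta_k),\notag\\
		y_k&=(1-\gamma_k)y_{k-1}+\gamma_kx_k,\notag
	\end{align}
	\State and accept the first trial for which
	\begin{equation}\label{eq:test}
		f(y_k)\le\ell_k(y_k)+\frac{L_k}{2}\norm{y_k-z_k}^2+\frac{\eps}{2}\gamma_k.
	\end{equation}
	\State Put $\xi_k=(1-\gamma_k)\xi_{k-1}+\gamma_k\ell_k$. If $f(y_k)-\min_{x\in\X}\xi_k(x)\le\eps$, stop and output $y_k$.
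	\EndFor
	\Statex
	\State \textbf{procedure} $\mathrm{CndG}(g,u,\beta,\eta)$
	\State Put $\phi(x)=\ang{g,x}+\frac\beta2\norm{x-u}^2$ and $u_1=u$.
	\For{$t=1,2,\ldots$}
	\State Compute $V_t=\max_{x\in\X}\ang{\nabla\phi(u_t),u_t-x}$ and a maximizer $v_t$.
	\State If $V_t\le\eta$, return $u_t$. Otherwise let $u_{t+1}$ minimize $\phi$ on the segment $[u_t,v_t]$.
	\EndFor
	\State \textbf{end procedure}
\end{algorithmic}
\end{algorithm}

Three properties can be read off from the algorithm. First, for $k\ge2$ the function $L_k\gamma^3-\Gamma_{k-1}(1-\gamma)$ is increasing in $\gamma$, negative at $0$ and positive at $1$. Hence $\gamma_k\in(0,1)$, and all iterates lie in $\X$. With the convention $1/\Gamma_0:=0$, equation \eqref{eq:gamma} gives for all $k\ge1$
\begin{equation}\label{eq:weights}
	\frac{1-\gamma_k}{\Gamma_k}=\frac1{\Gamma_{k-1}},\qquad\text{and hence}\qquad\sum_{i=1}^k\frac{\gamma_i}{\Gamma_i}=\frac1{\Gamma_k}.
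\end{equation}

Second, $\xi_k$ is a convex combination of the minorants $\ell_1,\ldots,\ell_k$ of $f$. Therefore $\min_\X\xi_k\le f^*$, and the output is an $\eps$-solution.

Finally, integrating \eqref{eq:L} along $[z_k,y_k]$ shows that a trial with $L_k\ge L_{\min}$ satisfies \eqref{eq:test} even without the last term. So only values below $L_{\min}$ are ever doubled, and
\[
	L_0\le L_1\le L_2\le\cdots\le M:=\max\{2L_{\min},L_0\}.
\]
For the same reason, every accepted trial satisfies \eqref{eq:test} with $\eps/2$ replaced by
\begin{equation}\label{eq:delta}
	\delta_k:=\begin{cases}\eps/2,&L_k<L_{\min},\\0,&L_k\ge L_{\min},\end{cases}
	\qquad\text{and we have}\qquad \eps-\delta_k\ge\frac{\eps L_k}{M},
\end{equation}
because $L_k\le M/2$ in the first case and $L_k\le M$ in the second.

\section{Theoretical analysis}

We start with two lemmas, one on the stepsizes and one on the inner loop. They serve only for the complexity bounds; Theorem \ref{thm:main} uses neither.

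\begin{lemma}\label{lem:step}
	The numbers $\tau_k:=1/\gamma_k$ are increasing, and $(k+2)/3\le\tau_k\le(M/L_0)^{1/3}\,k$.
\end{lemma}

\begin{proof}
	For $k\ge2$, equation \eqref{eq:gamma}, the bound $L_{k-1}\le L_k$ and the arithmetic--geometric mean inequality give
	\[
		\tau_{k-1}^3=\frac{L_{k-1}}{L_k}\,\tau_k^2(\tau_k-1)\le\Big(\tau_k-\frac13\Big)^3.
	\]
	Thus $\tau_k\ge\tau_{k-1}+1/3$, and the lower bound follows from $\tau_1=1$. It implies the upper bound, since
	\[
		\frac{M}{\tau_k^3}\ge\Gamma_k=L_1\prod_{i=2}^k(1-\gamma_i)\ge L_0\prod_{i=2}^k\frac{i-1}{i+2}=\frac{6L_0}{k(k+1)(k+2)}\ge\frac{L_0}{k^3}.\qedhere
	\]
\end{proof}

\begin{lemma}\label{lem:inner}
	For $u\in\X$ and $\beta,\eta>0$, the procedure $\mathrm{CndG}(g,u,\beta,\eta)$ solves at most $\max\{2,\,4\beta D_\X^2/\eta\}$ linear problems, including the one at which it returns.
\end{lemma}

\begin{proof}
	Put $c=\beta D_\X^2$ and $h_t=\phi(u_t)-\min_\X\phi$, so that $0\le h_t\le V_t$ by convexity. If the procedure does not return at $t$, then expanding the quadratic $\phi(u_t+\alpha(v_t-u_t))$ gives
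	\begin{equation}\label{eq:progress}
		h_{t+1}\le h_t-\alpha V_t+\frac{c}{2}\alpha^2,\quad\forall\alpha\in[0,1].
	\end{equation}
	The choice $\alpha=1$ shows that $h_{t+1}\le c/2$ and $V_t\le h_t+c/2$. Suppose that an index $T\ge3$ is reached. For $2\le t<T$ we then have $\eta<V_t\le c$, and the choice $\alpha=V_t/c$ gives $h_t-h_{t+1}\ge V_t^2/(2c)\ge\max\{h_t,\eta\}^2/(2c)$. As the integrand below is nonincreasing,
	\[
		\frac{T-2}{2c}\le\sum_{t=2}^{T-1}\frac{h_t-h_{t+1}}{\max\{h_t,\eta\}^2}\le\int_0^c\frac{dh}{\max\{h,\eta\}^2}=\frac2\eta-\frac1c,
	\]
	that is, $T\le4c/\eta$.
\end{proof}

Inequality \eqref{eq:progress} and bounds of this type are classical. The usual proofs have two stages, one to obtain a rate for $h_t$ and one to find an index with small $V_t$ \cite{Clarkson,Jaggi,LZ}. The integral does both at once. Bounding a number of steps by the integral of the reciprocal progress is itself a known device, called variable drift in the study of randomized algorithms \cite{Lengler}.

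We turn to the main theorem. Inequality \eqref{eq:main} is Theorem 1 of \cite{NO}, and \eqref{eq:sharp} is a slightly sharper form of it.

\begin{theorem}\label{thm:main}
	Let $\beta_i\ge L_i\gamma_i$ for all $i$, and write $d_i(x)=\norm{x-x_i}^2$. After any iteration $k$ of Algorithm \ref{alg} and for every $x\in\X$,
	\begin{equation}\label{eq:sharp}
		\frac{f(y_k)-\xi_k(x)}{\Gamma_k}\le\sum_{i=1}^k\frac{\gamma_i}{\Gamma_i}\Big[\delta_i+\frac{\beta_i}2\big(d_{i-1}(x)-d_i(x)\big)+\eta_i\Big].
	\end{equation}
	In particular,
	\begin{equation}\label{eq:main}
		f(y_k)-\xi_k(x)\le\frac\eps2+\Gamma_k\sum_{i=1}^k\frac{\gamma_i\beta_i}{2\Gamma_i}\big(d_{i-1}(x)-d_i(x)\big)+\Gamma_k\sum_{i=1}^k\frac{\gamma_i\eta_i}{\Gamma_i}.
	\end{equation}
\end{theorem}

\begin{proof}
	The function $m_i:=\ell_i+\frac{\beta_i}2(d_{i-1}-d_i)$ is affine, with gradient $\nabla f(z_i)+\beta_i(x_i-x_{i-1})$. The exit test of CndG therefore says exactly that $m_i(x_i)\le m_i(x)+\eta_i$ for all $x\in\X$. Since $y_i-z_i=\gamma_i(x_i-x_{i-1})$ and $L_i\gamma_i\le\beta_i$, the test \eqref{eq:test} with $\delta_i$ in place of $\eps/2$ gives
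	\begin{align*}
		f(y_i)-\gamma_i\delta_i\le\ell_i(y_i)+\frac{\gamma_i\beta_i}2\norm{x_i-x_{i-1}}^2
		&=(1-\gamma_i)\ell_i(y_{i-1})+\gamma_im_i(x_i)\\
		&\le(1-\gamma_i)f(y_{i-1})+\gamma_i\big(m_i(x)+\eta_i\big).
	\end{align*}
	Subtract $\xi_i(x)=(1-\gamma_i)\xi_{i-1}(x)+\gamma_i\ell_i(x)$, divide by $\Gamma_i$, and sum over $i\le k$. By \eqref{eq:weights} the sum telescopes to \eqref{eq:sharp}. Then \eqref{eq:main} follows from $\delta_i\le\eps/2$ and \eqref{eq:weights}.
\end{proof}

The recursion summed here is the standard one for accelerated methods with inexact projections; compare \cite{LZ} and \cite[Proposition 2.1]{OS}. Working with $m_i$ spares us the three-point identity and the cancellation of squared steps in those proofs. Subtracting the recursion for $\xi_i$ spares us its closed form.

The next statement is Corollary 1 of \cite{NO}.\footnote{We correct two misprints in its display: ``$C=$'' is missing, and one factor $D_\X^2$ in $N_{lin}$ appears as $D_\X$. Our $N_{lin}$ is the expression at the end of the proof in \cite{NO}. The condition $N_{grad}\ge1$ is implicit there, as one iteration is always performed.}

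\begin{corollary}\label{cor:main}
	Let $D>0$, $\beta_k=L_k\gamma_k$ and $\eta_k=L_k\gamma_kD^2/k$. Put $\rho=D_\X^2/D^2$ and
	\[
		C=\sqrt{\frac{27}2+\frac{27D^2}{D_\X^2}}\,\sqrt[6]{\frac M{L_0}},\qquad
		N_{grad}=C\sqrt{\frac{MD_\X^2}\eps},\qquad
		N_{lin}=6\rho N_{grad}^2+N_{grad}.
	\]
	Then Algorithm \ref{alg} stops with an $\eps$-solution at an iteration $K\le\max\{1,N_{grad}\}$. Its accepted trials use $K$ gradients and at most $4\rho K^2+K$ inner iterations. For $N_{grad}\ge1$ these counts are at most $N_{grad}$ and $N_{lin}$.
\end{corollary}

\begin{proof}
	Suppose that the algorithm does not stop at iteration $k$, and let $x$ minimize $\xi_k$ over $\X$. The left side of \eqref{eq:sharp} then exceeds $\eps/\Gamma_k=\eps\sum_{i\le k}\gamma_i/\Gamma_i$. On the right side we have $\gamma_i\beta_i/\Gamma_i=\tau_i$ and $\gamma_i\eta_i/\Gamma_i=D^2\tau_i/i$. Moreover, with $\tau_0:=0$, the monotonicity of $\tau_i$ gives $\sum_{i\le k}\tau_i(d_{i-1}-d_i)\le\sum_{i\le k}(\tau_i-\tau_{i-1})d_{i-1}\le\tau_kD_\X^2$ on $\X$. Hence
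	\begin{equation}\label{eq:key}
		\sum_{i=1}^k\frac{\gamma_i}{\Gamma_i}(\eps-\delta_i)<\frac{D_\X^2}2\tau_k+D^2\sum_{i=1}^k\frac{\tau_i}i.
	\end{equation}
	Since $\gamma_i/\Gamma_i=\tau_i^2/L_i$, by \eqref{eq:delta} and Lemma \ref{lem:step} the $i$-th term on the left is at least $\eps\tau_i^2/M\ge\eps\,i(i+1)/(9M)$. Using the upper bound of Lemma \ref{lem:step} on the right, we get
	\[
		\frac{\eps\,k(k+1)(k+2)}{27M}<\Big(\frac{D_\X^2}2+D^2\Big)\Big(\frac M{L_0}\Big)^{1/3}k,
	\]
	which is $(k+1)(k+2)<N_{grad}^2$. So iteration $k+1$ takes place only if $k+1<N_{grad}$. Finally, $\beta_kD_\X^2/\eta_k=\rho k\le\rho K$, so by Lemma \ref{lem:inner} each call to CndG makes at most $4\rho K+1$ inner iterations.
\end{proof}

The factor $(M/L_0)^{1/6}$ in $C$ comes only from the upper bound in Lemma \ref{lem:step}. We can do without that bound by applying \eqref{eq:key} at a well-chosen earlier iteration.

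\begin{corollary}\label{cor:free}
	In the setting of Corollary \ref{cor:main}, for every $L_0>0$,
	\[
		K\le\max\bigg\{1,\sqrt{\frac{27M(D_\X^2+6D^2)}\eps}\bigg\}.
	\]
\end{corollary}

\begin{proof}
	Let $K\ge2$, and choose $k\in\{1,\ldots,K-1\}$ to minimize $k\Gamma_k$. For $i\le k$ we have $\tau_i^3=L_i/\Gamma_i\le(i/k)L_k/\Gamma_k=(i/k)\tau_k^3$, and so $\sum_{i\le k}\tau_i/i\le\tau_kk^{-1/3}\sum_{i\le k}i^{-2/3}\le3\tau_k$. Also $\tau_k\le k$: this is clear for $k=1$, and otherwise it restates $k\Gamma_k\le(k-1)\Gamma_{k-1}$. The left side of \eqref{eq:key} is at least $\eps/(2\Gamma_k)$. Therefore
	\[
		\frac{\eps}{D_\X^2+6D^2}<k\Gamma_k\le(K-1)\Gamma_{K-1}\le\frac{(K-1)M}{\tau_{K-1}^3}\le\frac{27M}{K^2},
	\]
	where the last step uses $\tau_{K-1}\ge(K+1)/3$.
\end{proof}

We close with three comments on these bounds. First, the proof in \cite{NO} ends with the estimate $f(y_k)-\xi_k(x)\le\eps/2+\eps N_{grad}^2/k^2$, which guarantees termination only for $k\ge\sqrt2N_{grad}$. The stated constant is recovered here through \eqref{eq:delta}: the slack in the linesearch test is spent only while $L_k\le M/2$. This is the sole purpose of $\delta_k$.

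Second, Corollary \ref{cor:main} counts what the proof in \cite{NO} counts, namely the gradients and inner iterations of accepted trials. Each call to CndG solves one further linear problem, at which it returns. With these included, Lemma \ref{lem:inner} gives the total $\max\{2K,4\rho K^2\}$, which is still at most $N_{lin}$ if $N_{grad}\ge\max\{1,1/(6\rho)\}$. Some such condition is necessary for this stricter count. For $\X=[0,1]$, $f(x)=10x$, $y_0=L_0=1$, $D=3$ and $\eps$ chosen so that $N_{grad}=1$, the first call solves two problems, while $N_{lin}=5/3$.

Finally, the rejected trials are easy to include. There are $J=\log_2(L_K/L_0)\le\log_2(M/L_0)$ of them, and the ratio $\beta_k/\eta_k$ does not depend on the trial. The whole run, with its $K$ stopping tests, therefore uses at most $K+J$ gradients and $(K+J)\max\{2,4\rho K\}+K$ linear problems. When $L_0\le2L_{\min}$, the bound on $K$ in Corollary \ref{cor:free} does not involve $L_0$, so a very small initial guess enters these totals only through the logarithm $J$.

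\end{document}
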